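# Ranking jump sensors for irreversible investment with inventory risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Meyer-σ-field can describe an investor whose sensor warns her of some jumps as they are about to strike. We ask which sensor she should choose. In our setting the reward is the present value of an increasing function of a Lévy process, inventory risk is a convex function of the position, and the risk clock is a discounted subordinator. We find the exact worst-case cost of exchanging one stationary, possibly noisy sensor for another. If the highest jumps also carry the highest risk weights, then reporting these jumps is optimal among all Meyer-σ-fields with the same bound on the alarm intensity, for all such problems at once. For linear rewards we solve the control problem for every stationary sensor in terms of the maximum of a perturbed Lévy process. In the compound Poisson model of Bank and Besslich with a positive jump density, a sensor for large absolute jumps turns out to be strictly suboptimal whenever sensors have any value.

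## 1. Introduction

An investor who learns of a shock an instant before it is felt can adjust her position in time. Bank and Besslich (2020), henceforth BB, describe this by a Meyer-σ-field $\Lambda$ in the sense of Lenglart (1980). They maximize

$$\mathbb E\Big[\int P_t\,dC_{t+}-\int\rho(C_t)\,dR_t\Big]$$

over increasing $\Lambda$-measurable controls $C$, where $P$ is a reward and $R$ a risk clock. Their case study uses a sensor that reports the jumps of absolute size at least $\eta$. These sensors are nested, so a smaller $\eta$ is always better.

We ask how sensors compare when they are not nested, and whether one of them is best for a given rate of alarms. The worth of an alarm depends on the value of waiting for later ones, so the answer might be expected to change with the discount rate, the inventory and the risk function. For Lévy shocks it often does not.

We take $P$ to be the present value of an increasing function of a Lévy process and $R$ a discounted subordinator. Theorem 3.1 gives the exact worst-case loss from replacing one stationary sensor by another. It is the shortfall in announced risk when each way of reacting to the first sensor is imitated with the second, without reacting to more unfavourable jumps. Theorem 3.3 caps the conditional intensity of alarms. If the highest jumps also have the highest risk weights, reporting them is at least as good as any Meyer-σ-field within the cap, history-dependent ones included. For atomless marks this condition is also necessary for a uniformly best stationary sensor to exist.

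For linear rewards, Theorem 4.1 gives the optimal control for any integrable Lévy process and any stationary sensor. Noise, false alarms and infinite activity are allowed. In BB's case study the solution reduces to two expectations of one random variable. With a positive jump density, their sensor is then strictly worse than a one-sided sensor that rings equally often, unless all sensors are worthless. We also give an example in which their sensor is worth nothing, while a one-sided sensor with the same failure probability is as good as full information.

Several ideas are borrowed. Theorem 3.1 is modelled on the comparison of experiments by Blackwell (1953) and Le Cam (1964). Static orders for monotone problems are due to Lehmann (1988) and Athey and Levin (2018), and Chen (2025) treats aggregates of binary decisions. Theorem 3.3 uses the Neyman–Pearson argument. The passage from control to stopping is classical, see Baldursson and Karatzas (1997). Solutions through running maxima go back to Darling, Liggett and Taylor (1972); see also Mordecki (2002), Bank and El Karoui (2004) and Riedel and Su (2011).

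Our sensors are those of Bank and Körber (2022), who weigh signal quality against quantity numerically in Merton's problem. Pérez, Yamazaki and Zhang (2025) solve a related two-barrier inventory problem for one-sided jumps and independent Poisson opportunities. The recent theory of Elmansouri, Ouknine and Ouknine (2026) covers stopping under nested Meyer-σ-fields. We know of no earlier ranking of non-nested sensors for these problems.

Section 2 sets up the model and a basic inequality, Section 3 compares sensors, and Section 4 treats linear rewards. Appendix A contains a dynamic programming argument.

## 2. A Lévy framework with jump sensors

We work on a space $(\Omega,\mathbb F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, with predictable and optional σ-fields $\mathcal P$ and $\mathcal O$. A *Meyer-σ-field* is a σ-field between $\mathcal P$ and $\mathcal O$ that is generated by càdlàg processes (Lenglart, 1980, Theorem 5). Monotonicity is understood weakly, and terms containing $\mathrm e^{-r\tau}$ vanish on $\{\tau=\infty\}$.

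**Assumption 2.1.**

(i) $N$ is a Poisson random measure with intensity $dt\otimes\nu$, where $\nu$ is σ-finite on a standard Borel space $E$. Its mark at time $t$ is $e_t$, with $e_t=\partial$ if there is none.

(ii) $X$ and $H$ are càdlàg, start at $0$, and $H$ is increasing. The triple $(X,H,N)$ is adapted, and its increments after time $t$ are stationary and independent of $\mathcal F_t$.

(iii) $\Delta X_t=y(e_t)$ and $\Delta H_t=w(e_t)$ for measurable functions $y$ and $w\ge0$ that vanish at $\partial$.

(iv) $\mathbb E|X_1|<\infty$ and $h:=\mathbb EH_1\in(0,\infty)$.

Marks may carry extra noise, and marks with $y=w=0$ allow for false alarms. Given $r>0$, we write $T$ for an independent exponential time of rate $r$. By (iv), $\sup_{t\le T}|X_t|$ is integrable, and its mean tends to $0$ as $r\to\infty$.

**Definition 2.2.** A *problem* consists of numbers $r>0$ and $x,c_0\in\mathbb R$, a strictly convex $\rho\in C^1(\mathbb R)$ with $\rho'(\mathbb R)=\mathbb R$, and a continuous increasing $f$ with $\mathbb E|f(\xi+X_T)|<\infty$ for all $\xi$. Its reward and risk clock are

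$$P_t:=\mathrm e^{-rt}g(x+X_t),\quad g(\xi):=\mathbb Ef(\xi+X_T),\qquad dR_t:=\mathrm e^{-rt}dH_t .$$

The problem is *concave* if $f$ is concave. It is *linear* if $f(\xi)=\xi-\mathbb EX_1/r$, so that $g(\xi)=\xi$.

For bounded increasing $\Lambda$-measurable $C$ with $C_{0-}=c_0$ we put

$$V(C):=\mathbb E\Big[\int_{[0,\infty)}P_t\,dC_{t+}-\int_{[0,\infty)}\rho(C_t)\,dR_t\Big],\qquad v(\Lambda):=\sup_CV(C).$$

The process $P$ is càdlàg and of class (D). Hence $V$ is the relaxed functional of BB (their Proposition A.4), and unbounded controls do not raise the value (their Proposition 3.7). We call

$$\bar\rho:=\rho(c_0)-\min_{c\ge c_0}\rho(c)=\int_{c_0}^\infty\rho'(c)^-\,dc$$

the *avoidable risk*.

A $\Lambda$-*rule* is an increasing $\Lambda$-measurable process $I$ with values in $\{0,1\}$ and $I_{0-}=0$. It switches at $\tau:=\inf\{t:I_t=1\}$, and $I_\tau$ tells whether it does so before the clock rings. Rules are a form of the divided stopping times of El Karoui (1981). For a level $k\in\mathbb R$ let $g_k:=g+kh/r$ and

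$$J_k(x,I):=\mathbb E\Big[P_\tau+k\int I\,dR\Big]=\mathbb E\big[\mathrm e^{-r\tau}\big(g_k(x+X_\tau)+k\,\Delta H_\tau I_\tau\big)\big].\tag{2.1}$$

Let $u^\Lambda_k(x):=\sup_IJ_k(x,I)\ge0$. The *waiting premium* $D_k^\Lambda:=u_k^\Lambda-g_k$ equals

$$D_k^\Lambda(x)=\sup_I\mathbb E\Big[-\int_0^\tau r\mathrm e^{-rt}f(x+X_t)\,dt-k\int(1-I)\,dR\Big].\tag{2.2}$$

**Lemma 2.3.**

(i) $D^\Lambda_k(x)$ is nonnegative, continuous, and decreasing in $x$ and $k$. It is convex in $x$ in a concave problem. For $k\le0$ it does not depend on $\Lambda$.

(ii) We have

$$V(C)=-\rho(c_0)\frac hr+\int_{c_0}^\infty J_{-\rho'(c)}(x,1_{\{C>c\}})\,dc,\qquad v(\Lambda)=-\rho(c_0)\frac hr+\int_{c_0}^\infty u^\Lambda_{-\rho'(c)}(x)\,dc.$$

(iii) Fix $r,x,f$ and $\delta\ge0$. Then $v(\Lambda')\le v(\Lambda)+\delta\bar\rho/r$ for all $\rho,c_0$ if and only if $u_k^{\Lambda'}(x)\le u_k^\Lambda(x)+k\delta/r$ for all $k>0$.

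*Proof.* (i) Sign, monotonicity and convexity follow from (2.2). Continuity follows from

$$|J_k(x,I)-J_{k'}(x',I)|\le|g(x)-g(x')|+|k-k'|h/r.\tag{2.3}$$

For $k\le0$, replacing $I$ by the predictable rule $1_{]\!]\tau,\infty[\![}$ does not lower $J_k$. This also shows $u_k^\Lambda(x)\le\mathbb E(f(x+X_T)+kh/r)^+$, which tends to $0$ as $k\to-\infty$.

(ii) The formula for $V$ is Fubini's theorem, and it gives "$\le$" for $v$. Conversely, let $c_i=c_0+i\varepsilon$ and $k_i=-(\rho(c_i)-\rho(c_{i-1}))/\varepsilon$. For any rules $I^1,\dots,I^m$, the control $C=c_0+\varepsilon\sum I^i$ satisfies $\rho(C)\le\rho(c_0)-\varepsilon\sum k_iI^i$ by convexity. Thus $V(C)\ge-\rho(c_0)h/r+\varepsilon\sum J_{k_i}(x,I^i)$. Optimizing each $I^i$ gives Riemann sums of a continuous nonnegative integrand.

(iii) Sufficiency follows from (i) and (ii). If the inequality fails at some $k$, it fails by a fixed margin near $k$. Let $-\rho'$ stay near $k$ on a long interval starting at $c_0$ and then fall to $0$ within unit length. Beyond that, let $\rho'$ grow fast enough for $v$ to be finite. Then the inequality for $v$ fails. ∎

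**Definition 2.4.** A *sensor* is a measurable map $\zeta:E\to\mathcal Z\cup\{\partial\}$, where $\mathcal Z$ is standard Borel and the image $\mu$ of $\nu$ is σ-finite on $\mathcal Z$. With $\zeta(\partial):=\partial$, its message at time $t$ is $Z_t:=\zeta(e_t)$, and $\Lambda^\zeta:=\mathcal P\vee\sigma(Z)$. Times with $Z_t\neq\partial$ are *alarms*. The *exact sensor* $\zeta_A$ sends $(y,w)$ on $A\subset E$ and $\partial$ elsewhere.

The processes counting messages in sets of finite $\mu$-measure are càdlàg, so $\Lambda^\zeta$ is a Meyer-σ-field. Let $K(z,de)$ be the conditional law of the mark given the message, chosen with $Kw$ and $K|y|$ finite.

A *test* is a measurable $\varphi:\mathcal Z\to[0,1]$, the probability of reacting to a message. We write $\varphi[\psi]:=\int\varphi\,K\psi\,d\mu$. For $k>0$ and Borel $p\ge0$ define

$$\Gamma_\zeta(k,p):=\int_{\mathcal Z}\big(k\,Kw-K[p(y)]\big)^+d\mu=\sup_\varphi\big(k\,\varphi[w]-\varphi[p(y)]\big)\le kh .$$

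This is the gain per unit time when reacting saves $kw$ and costs $p(y)$. It satisfies $\Gamma_\zeta(k,p)=k\Gamma_\zeta(1,p/k)$. By dominated convergence it is continuous along pointwise convergent sequences $p_n$ with a common linear growth bound.

**Lemma 2.5.** Let $I$ be a $\Lambda^\zeta$-rule. Almost surely $I_\tau=0$ on $\{e_\tau\ne\partial,\ Z_\tau=\partial\}$. There are predictable tests $\varphi_t$, vanishing for $t>\tau$, such that

$$\mathbb E\big[\psi_\tau(e_\tau)I_\tau;\ \tau<\infty,\ e_\tau\ne\partial\big]=\mathbb E\int_0^\infty\varphi_t[\psi_t]\,dt\tag{2.4}$$

for every predictable field $\psi\ge0$.

*Proof.* By a monotone class argument, $I_t-I_{t-}=\varphi_t(Z_t)$ for a $\{0,1\}$-valued predictable field $\varphi$ on $\mathcal Z\cup\{\partial\}$. We may multiply it by $1-I_{t-}$. The predictable set $\{\varphi(\partial)=1\}$ lies in $[\![\tau]\!]\cup\{Z\ne\partial\}$, so its sections are countable. By the compensation formula it almost surely contains no atom of $N$. Compensating $\sum_t\varphi_t(Z_t)\psi_t(e_t)$ now gives (2.4). ∎

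Let $D\ge0$ be continuous and $u=g_k+D$ with $k>0$. Apply (2.4) to $\mathrm e^{-rt}kw(e)$ and to $\mathrm e^{-rt}D(x+X_{t-}+y(e))$. Then (2.1) gives, for each $\Lambda^\zeta$-rule,

$$J_k(x,I)\le\mathbb E\Big[\mathrm e^{-r\tau}u(x+X_\tau)+\int_0^\tau\mathrm e^{-rt}\,\Gamma_\zeta\big(k,D(x+X_t+\cdot)\big)dt\Big].\tag{2.5}$$

**Proposition 2.6.** Let $k>0$, and let $u$ and $D$ be the value and waiting premium for $\Lambda^\zeta$. For every stopping time $\tau$,

$$\mathbb E\Big[\mathrm e^{-r\tau}u(x+X_\tau)+\int_0^\tau\mathrm e^{-rt}\,\Gamma_\zeta\big(k,D(x+X_t+\cdot)\big)dt\Big]\le u(x).\tag{2.6}$$

Consequently, every rule $I$ for another sensor $\zeta'$ satisfies

$$J_k(x,I)\le u(x)+\frac1r\,\mathbb E\Big[(\Gamma_{\zeta'}-\Gamma_\zeta)\big(k,D(x+X_T+\cdot)\big);\ T<\tau\Big].\tag{2.7}$$

Inequality (2.6) is proved in Appendix A. Combining it with (2.5) for $\zeta'$ gives (2.7).

## 3. Comparison of sensors

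### 3.1. The cost of changing the sensor

*Class 1* consists of all problems and *class 2* of the concave ones. Let $\mathcal D_1$ be the set of continuous decreasing functions $p:\mathbb R\to[0,\infty)$, and $\mathcal D_2$ the convex ones among them. Put

$$p_s^1(y):=1_{\{y<s\}},\qquad p_s^2(y):=(s-y)^+ .$$

**Theorem 3.1 (Comparison of sensors).** Let Assumption 2.1 hold, let $\zeta,\zeta'$ be sensors, $j\in\{1,2\}$ and $\delta\ge0$. The following are equivalent.

(a) $v(\Lambda^{\zeta'})\le v(\Lambda^\zeta)+\delta\bar\rho/r$ in every problem of class $j$.

(b) $\Gamma_{\zeta'}(1,p)\le\Gamma_\zeta(1,p)+\delta$ for all $p\in\mathcal D_j$.

(c) For each test $\varphi'$ of $\zeta'$ there is a test $\varphi$ of $\zeta$ with

$$\varphi[w]\ge\varphi'[w]-\delta,\qquad\varphi[p^j_s(y)]\le\varphi'[p_s^j(y)]\quad\text{for all }s\in\mathbb R .$$

**Remark 3.2.** Reacting to an alarm saves risk in proportion to $w$ and gives up the waiting premium. That premium decreases in $y$, so upward jumps are the cheap ones to react to.

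For example, let $w\equiv1$ and take two sensors with a single message and equal rates. For $\delta=0$, condition (c) is stochastic dominance of order $j$ between the laws of the announced jump. A sensor can therefore be better for all investors without being more informative in Blackwell's sense.

*Proof of Theorem 3.1.* *(c) implies (b).* Each $p\in\mathcal D_j$ is a nonnegative constant plus a positive mixture of the $p_s^j$. So it suffices to show that $\varphi[1]\le\varphi'[1]$, and we may assume $\varphi'[1]<\infty$. For $j=1$ let $s\to\infty$. For $j=2$ note that $\varphi'[|y|]<\infty$, divide by $s$, and let $s\to\infty$ using Fatou's lemma.

*(b) implies (a).* By Lemma 2.3(i) and (2.7), $u_k^{\Lambda^{\zeta'}}\le u_k^{\Lambda^\zeta}+k\delta/r$ for $k>0$. Now use Lemma 2.3(iii).

*(a) implies (c).* We first prove the inequality in (b) for Lipschitz $p\in\mathcal D_j$ with $p(0)>0$. Take $f=-p$, $x=0$, $k=1$ and $r=n$. Let $u_n,D_n$ belong to $\zeta$ and $u_n',D_n'$ to $\zeta'$. Since $f\le0$, both values lie in $[0,h/n]$. Hence

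$$\sup|D_n'-p|\le h/n+\operatorname{Lip}(p)\,\mathbb E|X_T|\to0 .$$

Choose $n^{-2}$-optimal rules for $\zeta$, switching at $\tau_n$. Then

$$-n^{-2}\le h/n-\mathbb E[p(X_T);\ \tau_n<T],$$

and so $\mathbb P(T<\tau_n)\to1$. Lemma 2.3(iii), and (2.7) with the sensors exchanged, give

$$\delta\ge n\big(u_n'(0)-u_n(0)\big)\ge\mathbb E\big[(\Gamma_{\zeta'}-\Gamma_\zeta)(1,D_n'(X_T+\cdot));\ T<\tau_n\big]-\frac1n .$$

The right side tends to $\Gamma_{\zeta'}(1,p)-\Gamma_\zeta(1,p)$. By continuity and homogeneity of $\Gamma$, it follows that

$$\Gamma_{\zeta'}(k,p)\le\Gamma_\zeta(k,p)+k\delta\quad\text{for }k>0\text{ and finite sums }p=\sum\alpha_ip^j_{s_i},\ \alpha_i\ge0.\tag{3.1}$$

Now fix $\varphi'$ and points $s_1,\dots,s_m$ at which $b_i':=\varphi'[p^j_{s_i}(y)]$ is finite. The tests of $\zeta$ form a weak\* compact convex subset of $L^\infty(\mu)$. On it $\varphi[w]$ is continuous and $\varphi[p_s^j(y)]$ is lower semicontinuous. Therefore

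$$\mathcal K:=\{b\in\mathbb R^{m+1}:\ \varphi[w]\ge b_0\text{ and }\varphi[p^j_{s_i}(y)]\le b_i,\ 1\le i\le m,\text{ for some }\varphi\}$$

is closed and convex, and it contains $0$.

Suppose that $\mathcal K$ misses $(\varphi'[w]-\delta,b_1',\dots,b_m')$. Separation yields $k,\alpha_i\ge0$ with

$$k(\varphi'[w]-\delta)-\sum\alpha_ib_i'>\sup_{b\in\mathcal K}\Big(kb_0-\sum\alpha_ib_i\Big)\ge0 .$$

In particular $k>0$. The supremum equals $\Gamma_\zeta(k,\sum\alpha_ip^j_{s_i})$, because tests supported on sets of finite $\mu$-measure suffice in the definition of $\Gamma_\zeta$. This contradicts (3.1). Thus any finitely many of the constraints in (c) can be met, and by compactness all of them can. ∎

### 3.2. The best sensor with a given alarm rate

Let $\Lambda$ be any Meyer-σ-field. Each stopping time splits into a $\Lambda$-accessible part, covered by countably many $\Lambda$-stopping times, and a part that almost surely meets no $\Lambda$-stopping time (Lenglart, 1980, Theorem 6). Apply this to stopping times that exhaust the jumps of $H$, and let $N^\Lambda$ count the $\Lambda$-accessible jumps.

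We say that $\Lambda$ has *alarm rate at most* $\beta$ if $\beta t-N_t^\Lambda$ is a submartingale. This bounds the conditional intensity rather than a time average, and false alarms are free. By Lemma 2.5, the rate of $\Lambda^\zeta$ is $\nu(\zeta\ne\partial,\ w>0)$.

Call $A\subset\{w>0\}$ a *top set* if there are real numbers $y_0,w_0$ such that, $\nu$-almost everywhere,

$$y\ge y_0,\ w\ge w_0\ \text{ on }A,\qquad y\le y_0,\ w\le w_0\ \text{ on }\{w>0\}\setminus A .$$

**Theorem 3.3 (Uniformly best sensor).** Let Assumption 2.1 hold and let $0<\beta<\nu(w>0)$.

(i) If $A$ is a top set with $\nu(A)=\beta$, then $v(\Lambda)\le v(\Lambda^{\zeta_A})$ in every problem, for every Meyer-σ-field $\Lambda$ with alarm rate at most $\beta$.

(ii) Let $\nu$ be atomless. Suppose that a sensor $\zeta$ of rate at most $\beta$ is at least as good, in every concave problem, as every other such sensor. Then $A:=\{\zeta\ne\partial,\ w>0\}$ is a top set with $\nu(A)=\beta$, and on $A$ the message determines $(y,w)$ almost everywhere.

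**Remark 3.4.** If $\nu$ is atomless and all ticks of the clock have the same weight, then the upper tails of $y$ provide top sets for every $\beta$. If instead $w=y^2$ and the downward jumps are unbounded, there is no top set. In that case no sensor is best for all investors.

*Proof of Theorem 3.3.* (i) By Lemma 2.3 it suffices to compare values at a level $k>0$. Let $u,D$ belong to $\zeta_A$, and put

$$\psi_t(e):=\big(kw(e)-D(x+X_{t-}+y(e))\big)^+,\qquad m_t:=\big(kw_0-D(x+X_{t-}+y_0)\big)^+ .$$

Since $D$ is decreasing, $\psi_t\ge m_t$ on $A$ and $\psi_t\le m_t$ off $A$. Therefore

$$\psi_t(e_t)\,\Delta N_t^\Lambda\le(\psi_t(e_t)-m_t)1_A(e_t)+m_t\,\Delta N_t^\Lambda.\tag{3.2}$$

Let $I$ be a $\Lambda$-rule, and let $\tau'$ be the restriction of $\tau$ to $\{I_\tau=1\}$. It is a $\Lambda$-stopping time, because $[\![\tau',\infty[\![\,=\{I-I_-=1\}\cup\,]\!]\tau',\infty[\![$. Hence $\Delta N^\Lambda_\tau=1$ almost surely on $\{\Delta H_\tau I_\tau>0\}$, and (2.1) yields

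$$J_k(x,I)\le\mathbb E\Big[\mathrm e^{-r\tau}u(x+X_\tau)+\sum_{t\le\tau}\mathrm e^{-rt}\psi_t(e_t)\Delta N_t^\Lambda\Big].$$

Insert (3.2) and compensate. The first term of (3.2) has intensity $\int_A\psi_t\,d\nu-\beta m_t$. The second has intensity at most $\beta m_t$. Their sum is at most

$$\int_A\psi_t\,d\nu=\Gamma_{\zeta_A}\big(k,D(x+X_{t-}+\cdot)\big).$$

By (2.6), $J_k(x,I)\le u(x)$.

(ii) Let $p\in\mathcal D_2$ and $\psi=(w-p(y))^+$. For $B\subset\{w>0\}$ with $\nu(B)\le\beta$, Theorem 3.1 and Jensen's inequality give

$$\int_B\psi\,d\nu=\Gamma_{\zeta_B}(1,p)\le\Gamma_\zeta(1,p)\le\int_A\psi\,d\nu.\tag{3.3}$$

Take $p=0$. As $\nu$ is atomless, we could otherwise enlarge $A$ or exchange pieces of equal measure, so $\nu(A)=\beta$ and a threshold $w_0$ exists. Next take $p=n\,p_s^2$ and let $n\to\infty$, so that $\psi\downarrow w1_{\{y\ge s\}}$. The same exchange shows that $A\cap\{y<s\}$ or $(\{w>0\}\setminus A)\cap\{y\ge s\}$ is null. This holds for each $s$, which gives $y_0$.

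For $B=A$, equality holds in (3.3). So for almost every $z$, the function $w-p(y)$ does not take both signs with positive $K(z,\cdot)$-probability. Rational constants $p$ show that $w$ is $K(z,\cdot)$-almost surely constant. If this constant is positive, the functions $n\,p_s^2$ with rational $s$ show the same for $y$. ∎

## 4. Optimal irreversible investment with a linear reward

Unless stated otherwise, problems in this section are linear.

### 4.1. Optimal controls for a general sensor

Let $\zeta$ be a sensor and $\bar X:=\sup_{t\le T}X_t$. For measurable $\gamma:\mathcal Z\to[-\infty,\infty)$, extended by $\gamma(\partial):=0$, define

$$M^\gamma:=\sup_{0<t\le T}\big(X_{t-}+\gamma(Z_t)\big)\ge\bar X .$$

**Theorem 4.1 (Optimal control with a general sensor).** Let Assumption 2.1 hold and consider a linear problem.

(i) For each $k>0$ there is exactly one $\gamma=\gamma_k$ such that $M=M^\gamma$ is integrable with essential infimum $0$, $\gamma=-\infty$ on $\{Kw=0\}$, and

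$$\int\mathbb E\big(\gamma(z)-y(e)-M\big)^+K(z,de)=k\,Kw(z),\qquad z\in\mathcal Z.\tag{4.1}$$

(ii) Put $\gamma_k:=-\infty$ on $\mathcal Z$ for $k\le0$. With $M_k:=M^{\gamma_k}$ and $a_k:=\mathbb EM_k-kh/r$, we have for all $k$

$$u_k^{\Lambda^\zeta}(x)=\mathbb E(x-a_k+M_k)^+,\qquad D_k^{\Lambda^\zeta}(x)=\mathbb E(a_k-x-M_k)^+ .$$

(iii) Let $X_{0-}:=0$ and

$$L_t:=-\inf\{k\in\mathbb R:\ x+X_{t-}\ge a_k-\gamma_k(Z_t)\},\qquad C_t^*:=c_0\vee\sup_{s\le t}(\rho')^{-1}(L_s).$$

For each $n>c_0$, the control $C^*\wedge n$ is optimal among the $\Lambda^\zeta$-measurable controls bounded by $n$.

By Proposition 3.7 of BB, $C^*$ therefore solves their relaxed problem whenever it is admissible there.

**Remark 4.2.** Equation (4.1) mirrors the reservation price equation of Weitzman (1979). Each message gets the value at which the expected shortfall of the jump plus the future maximum equals the risk saved. The law of that maximum depends in turn on all the reservation values. The proof solves this fixed point problem by monotone iteration.

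*Proof of Theorem 4.1.* *Existence.* Choose $\mathcal Z_n\uparrow\mathcal Z$ with $\mu(\mathcal Z_n)<\infty$, and start from $\gamma^0=-\infty$. Suppose that $M^n:=M^{\gamma^n}$ is integrable. On $\mathcal Z_{n+1}\cap\{Kw>0\}$ let $\gamma^{n+1}$ solve (4.1) with $M^n$ in place of $M$, and let it be $-\infty$ elsewhere. The root is unique because the left side is continuous and strictly increasing where it is positive. By induction $\gamma^n$ and $M^n$ increase with $n$.

Only finitely many messages from $\mathcal Z_n$ arrive before $T$. Adding them to the supremum one by one, from the last to the first, gives

$$M^n\le\bar X+\sum_{t\le T,\ Z_t\in\mathcal Z_n}\Big(X_{t-}+\gamma^n(Z_t)-\sup_{t<s\le T}\big(X_{s-}+\gamma^n(Z_s)\big)\Big)^+ .$$

By the strong Markov property and compensation, the sum has mean

$$\frac1r\int_{\mathcal Z_n}\int\mathbb E\big(\gamma^n(z)-y(e)-M^n\big)^+K(z,de)\,\mu(dz)\le\frac{kh}r ,$$

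where we used $M^n\ge M^{n-1}$. So $\mathbb EM^n$ is bounded. Jensen's inequality gives $\gamma^{n+1}\le kKw+Ky+\mathbb EM^n$. Hence $\gamma:=\lim\gamma^n<\infty$ and $M^n\uparrow M^\gamma$, and (4.1) follows by dominated convergence.

Suppose that $m:=\operatorname{ess\,inf}M^\gamma>0$. Then $\mu(\gamma>s)=\infty$ for all $s<m$, since otherwise $M^\gamma<m$ with positive probability for small $T$. The corresponding alarms are dense in time, so the supremum over alarms alone is at least $\bar X+m$. Consequently $M^{\gamma-m}=M^\gamma-m$, and $\gamma-m$ has all the properties in (i).

*Values.* Let $\gamma$ be any function as in (i), or $\gamma=-\infty$ if $k\le0$. Put $M=M^\gamma$, $a=\mathbb EM-kh/r$ and

$$G_t:=x+X_{t-}+\gamma(Z_t)-a,\qquad Q(I):=\mathbb E\big[\sup\{G_t:\ t\le T,\ I_t=1\};\ \tau<T\big].$$

On $\{\tau<T\}$ the supremum over $(\tau,T]$ equals $x+X_\tau-a+M'$. Here $M'$ has the law of $M$ conditionally on $\mathcal F_\tau$ and $\tau<T$. If $I_\tau=1$, including the time $\tau$ adds $(\gamma(Z_\tau)-y(e_\tau)-M')^+$, which vanishes when $e_\tau=\partial$. By (2.4) and (4.1),

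$$Q(I)=\mathbb E\big[\mathrm e^{-r\tau}\big(x+X_\tau+kh/r+k^+\Delta H_\tau I_\tau\big)\big].$$

Thus $Q(I)=J_k(x,I)$ for $k>0$. For $k\le0$ we have $Q(I)\ge J_k(x,I)$. By Lemma 2.5, equality then holds if $I_\tau=0$ whenever $\tau$ is an alarm.

Clearly $Q(I)\le\mathbb E(x-a+M)^+$. Equality holds for the $\Lambda^\zeta$-rule

$$I_t^k:=1_{\{G_s\ge0\text{ for some }s\le t\}},$$

which for $k\le0$ has $I^k_\tau=0$ at alarms. This proves (ii) and the optimality of $I^k$.

The waiting premium has $a$ as its smallest zero, because $\operatorname{ess\,inf}M=0$. It therefore determines $a$ and the law of $M$, and then $\gamma$ through (4.1). This proves uniqueness.

*Optimal control.* Write $D_k$ for the waiting premium. We have $\xi\ge a_k$ if and only if $D_k(\xi)=0$. For $k>0$ and $Kw(z)>0$, (4.1) shows that

$$\xi\ge a_k-\gamma_k(z)\iff K[D_k(\xi+y)](z)\le k\,Kw(z).$$

Since $D_k$ decreases in $k$, all thresholds $a_k-\gamma_k(z)$ decrease in $k$. So $L$ is an infimum over rational $k$, up to sign, and it is $\Lambda^\zeta$-measurable. It is bounded by $\frac rh(x+X_{t-}-\mathbb E\bar X)^+$. As $\sup_{s<t}L_s$ is predictable, $C^*$ is finite and $\Lambda^\zeta$-measurable.

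For $c>c_0$, monotonicity of the thresholds gives

$$1_{\{C^*>c\}}\le I^{-\rho'(c)}\le1_{\{C^*\ge c\}} .$$

On each path the two outer rules have the same switching time and the same $dR$-integral, except for countably many $c$. Hence $1_{\{C^*>c\}}$ is optimal at level $-\rho'(c)$ for almost every $c$. Lemma 2.3(ii) now yields (iii). ∎

### 4.2. Linear rewards and the ranking of sensors

Linear problems already enforce the ranking of class 2, provided that the investor may face other risks too. An *announced clock* is an independent compound Poisson subordinator that is added to $H$ and whose jumps both sensors report exactly.

**Proposition 4.3.** For $j=2$ and $\delta=0$, the conditions of Theorem 3.1 hold if and only if $v(\Lambda^{\zeta'})\le v(\Lambda^\zeta)$ in every linear problem with any announced clock added.

*Proof.* An announced clock leaves $\Gamma_{\zeta'}-\Gamma_\zeta$ unchanged, so condition (b) is sufficient.

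For the converse it is enough to prove (3.1) with $\delta=0$, since (c) was derived from it. By homogeneity and continuity we may assume

$$p(y)=\sum_{i=0}^m\alpha_i(s_i-y)^+,\qquad m\ge1,\quad\alpha_i>0,\quad\sum\alpha_i=1,\quad s_0>\dots>s_m,\quad s_0>0 .$$

Let $M$ equal $s_0-s_i$ with probability $\alpha_i$, and put $F_i=\alpha_0+\dots+\alpha_i$. Then $p(y)=\mathbb E(s_0-y-M)^+$. Take $r=n$, and add an announced clock with jumps of size $w_i=p(s_i)/k$ at rate $n(1/F_{i-1}-1/F_i)$ for $1\le i\le m$.

First replace $X$ by $0$ and $H$ by the new clock alone. Let $\gamma(w_i)=s_0-s_i$, and let $\gamma=-\infty$ on all other messages. Then $\mathbb P(M^\gamma\le s_0-s_i)=F_i$, so $M^\gamma$ has the law of $M$ and (4.1) holds. By Theorem 4.1, the waiting premium for either sensor is $\mathbb E(a-\xi-M)^+$, where $a$ does not depend on $n$. Put $x=a-s_0$.

Restoring $X$ and $H$ changes each payoff in (2.2) by at most $\mathbb E\sup_{t\le T}|X_t|+kh/n$. So the true premiums $D_n(x+\cdot)$ and $D_n'(x+\cdot)$ converge uniformly to $p$. For $n^{-2}$-optimal $\zeta$-rules with switching times $\tau_n$, (2.2) gives

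$$0<p(0)\le|x|\,\mathbb P(T<\tau_n)+o(1).$$

As in the proof of Theorem 3.1,

$$0\ge n\big(u_n'(x)-u_n(x)\big)\ge\big(\Gamma_{\zeta'}(k,p)-\Gamma_\zeta(k,p)\big)\mathbb P(T<\tau_n)+o(1).$$

The probability is bounded away from $0$, so (3.1) follows. ∎

### 4.3. Threshold sensors in a compound Poisson setting

We turn to the model of BB, Section 4. There $X$ is compound Poisson with rate $\lambda$ and nonzero jumps distributed as $Y\in L^2$. The process $H$ counts the jumps, $\rho(c)=c^2/2$, and $X$ generates the filtration.

For a Borel set $A$ let $\Lambda^A$ belong to the exact sensor on $\{y\in A\}$. BB's σ-field $\Lambda^\eta$ corresponds to $A=\{|y|\ge\eta\}$, and $\Lambda^{\mathbb R}=\mathcal O$; see their Lemma 4.1 and its proof. With $\max\emptyset=-\infty$, put

$$M(\theta):=\bar X\vee\big(\theta+\max\{X_t:\ t\le T,\ 0\ne\Delta X_t\in A\}\big),\qquad\kappa(\theta):=\mathbb E(\theta-M(\theta))^+,\qquad b:=\mathbb E\bar X .$$

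**Corollary 4.4.** The map $\kappa$ is an increasing homeomorphism of $(0,\infty)$ with $\theta r/(\lambda+r)\le\kappa(\theta)\le\theta$. For $k=\kappa(\theta)$,

$$M_k=M(\theta),\qquad\gamma_k(y)=y+\theta,\qquad a_k=\mathbb EM(\theta)-\lambda k/r .$$

Thus the position is raised to $-k$ just after the reward $x+X$ reaches $a_k$. It is raised before the clock rings if a reported jump takes the reward to at least $a_k-\theta$.

*Proof.* The variable $\theta-M(\theta)$ is continuous and increasing in $\theta$, and it is at most $\theta$. It equals $\theta$ if no jump occurs before $T$, which has probability $r/(\lambda+r)$. This gives the claims on $\kappa$. The function $\gamma(y)=y+\theta$ has the properties in Theorem 4.1(i). ∎

This parametrizes both boundaries without the infima in Theorem 4.4 of BB. If $A\supset(0,\infty)$, then $(M(\theta)-\theta)^+=\bar X$, and so

$$a_k-\theta=b-(1+\lambda/r)k.\tag{4.2}$$

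This agrees with the slope $r/(\lambda+r)$ in their Theorem 4.11.

**Proposition 4.5.** Suppose that $Y$ has a strictly positive density. Let $0<\eta<\infty$, and define $\eta'$ by $\mathbb P(Y\ge\eta')=\mathbb P(|Y|\ge\eta)$.

(i) If $x\ge b$ or $c_0\ge0$, all Meyer-σ-fields give the same value.

(ii) If $x<b$ and $c_0<0$, then $v(\Lambda^\eta)<v(\Lambda^{[\eta',\infty)})$.

(iii) Over all problems of class 1, or of class 2, the least $\delta$ with $v(\Lambda^{[\eta',\infty)})\le v(\Lambda^\eta)+\delta\bar\rho/r$ is

$$\delta=\lambda\min\{\mathbb P(Y\le-\eta),\ \mathbb P(|Y|<\eta)\}.$$

*Proof.* (i) If $c_0\ge0$, only levels $k\le0$ occur. If $x\ge b$, then $0\le D_k^\Lambda(x)\le D_0^\Lambda(x)=\mathbb E(b-x-\bar X)^+=0$ for all $k\ge0$.

(ii) The values are finite because $\bar X\in L^2$. By Lemma 2.3 and Theorem 3.3, it suffices to prove strict inequality at all small levels $k>0$.

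Let $u,D$ and $\xi_k:=a_k-\theta$ belong to the one-sided sensor. Applying (2.7) to the optimal $\Lambda^\eta$-rule gives

$$u_k^{\Lambda^\eta}(x)\le u(x)-\frac1r\mathbb E[\Theta(x+X_T);\ T<\tau],$$

where

$$\Theta(\xi):=\lambda\,\mathbb E\big[(1_{\{Y\ge\eta'\}}-1_{\{|Y|\ge\eta\}})(k-D(\xi+Y))^+\big].$$

The second factor increases in $Y$, so $\Theta\ge0$. That factor is positive exactly when $\xi+Y>\xi_k$. As $\eta'<\eta$, it follows that $\Theta>0$ on $(\xi_k-\eta,\xi_k)$.

By Corollary 4.4, both thresholds of both sensors tend to $b$ as $k\downarrow0$. For small $k$, the $\Lambda^\eta$-rule therefore does not switch before the first jump. Moreover $U=(b-\eta/2,\,b-\eta/4)$ lies in $(\xi_k-\eta,\xi_k)$ and below both thresholds of that rule. With positive probability the first jump takes $x+X$ into $U$, and $T$ falls between the first two jumps. On this event $T<\tau$ and $\Theta(x+X_T)>0$.

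(iii) For the exact sensor on $A$ we have $\Gamma(1,p)=\lambda\mathbb E[(1-p(Y))^+;\ Y\in A]$. The function $(1-p)^+$ is increasing with values in $[0,1]$, and it tends to $1_{[s,\infty)}$ along $p=n\,p_s^2$. By Theorem 3.1 the least $\delta$ is

$$\lambda\sup_s\big(\mathbb P(Y\ge s\vee\eta')-\mathbb P(Y\ge s,\ |Y|\ge\eta)\big).$$

The supremum is attained at $s=\eta'$. Distinguishing $\eta'\ge-\eta$ from $\eta'<-\eta$ gives the formula. ∎

### 4.4. Illustration

Let $\lambda=8$, $r=1$, $x=0$ and $-\frac19\le c_0<0$. Let $Y$ equal $+1$ or $-2$ with probability $\frac12$ each. Conditioning on the first jump shows that $q=\mathbb P(\bar X\ge1)$ solves $9q=4+4q^3$. Hence $q=\frac12$, $\mathbb P(\bar X\ge n)=2^{-n}$ and $b=1$. Sensors can matter only at levels $0<k\le\frac19$, and there $\theta\le9k\le1$.

The threshold sensor with $\eta=2$ reports only the downward jumps. For $\theta\le1$ these never affect $M(\theta)$. So, as with no sensor at all,

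$$u_k(0)=\mathbb E(\bar X-1+8k)^+=\tfrac12(1+8k).$$

For the sensor that reports only upward jumps, and also for $\mathcal O$, (4.2) gives

$$u_k(0)=\mathbb E(\bar X-1+9k)^+=\tfrac12(1+9k).$$

Integrating over the levels, we obtain

$$v(\Lambda^{\eta=2})=v(\mathcal P),\qquad v(\Lambda^{(0,\infty)})=v(\mathcal O)=v(\mathcal P)+c_0^2/4 .$$

Both sensors miss half of the jumps. The one that watches the large jumps is worthless, and the other realizes the whole advantage of optional over predictable controls.

## Appendix A. A dynamic programming inequality

We prove (2.6). Let $\mathcal P^0$ be the predictable σ-field of the augmented filtration of $(X,H,N)$. Let $u^0$ and $D^0$ be the value and waiting premium over $\mathcal P^0\vee\sigma(Z)$-measurable rules. Such rules are functionals of $(X,H,N)$, and $u^0,D^0$ have the regularity stated in Lemma 2.3(i).

Fix $t$, $\varepsilon>0$ and $B\subset\mathcal Z$ with $\mu(B)<\infty$. Let $S_1<S_2<\dots$ be the times of messages in $B$, and put

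$$W_B(\xi):=\int_B\big(kKw-K[D^0(\xi+y)]\big)^+d\mu .$$

By (2.3), $\mathbb R$ has a countable partition into intervals on each of which a single rule is $\varepsilon$-optimal.

Consider the following rule, which does nothing before $\sigma:=t\wedge S_1$. If $S_1\le t$ and

$$kKw(Z_{S_1})>K[D^0(x+X_{S_1-}+y)](Z_{S_1}),$$

it takes the value $1$ from $S_1$ on, including $S_1$. Otherwise it follows on $(\sigma,\infty)$ the $\varepsilon$-optimal rule for the state $x+X_\sigma$, applied to the increments after $\sigma$. This rule is $\mathcal P^0\vee\sigma(Z)$-measurable. The strong Markov property, (2.1) and compensation give

$$u^0(x)\ge\mathbb E\Big[\mathrm e^{-r\sigma}u^0(x+X_\sigma)+\int_0^\sigma\mathrm e^{-rs}W_B(x+X_s)\,ds\Big]-\varepsilon .$$

Let $\varepsilon\downarrow0$. The resulting inequality holds for all $x$ and $t$, so by induction and the strong Markov property it holds with $\sigma=t\wedge S_n$. Since $u^0\ge0$, Fatou's lemma gives it for $\sigma=t$. Now let $B\uparrow\mathcal Z$.

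The increments of $X$ after time $t$ are independent of $\mathcal F_t$. It follows that

$$\mathrm e^{-rt}u^0(x+X_t)+\int_0^t\mathrm e^{-rs}\,\Gamma_\zeta\big(k,D^0(x+X_s+\cdot)\big)ds$$

is a nonnegative càdlàg $(\mathcal F_t)$-supermartingale. Optional sampling proves (2.6) for $u^0$. By (2.5), every $\Lambda^\zeta$-rule then earns at most $u^0(x)$. Hence $u=u^0$, and the proof is complete. ∎
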